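# EFFICIENT CAUSAL ATTRIBUTION FROM VIDEO VIA A SECANT IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Causal Attribution from Video via Counterfactual Estimation* states that a cross-fitted estimator of a localized counterfactual probability is asymptotically linear, normal and efficient. We give a short, self-contained proof of the whole theorem. We write the change in the target between two laws exactly as the integral of one bounded function against their difference. A one-line inequality shows that this function is continuous at the true law. This yields the efficient influence function along every regular path without differentiating a regression, a weight or a ratio. The proof uses neither a dense class of scores nor Le Cam's third lemma.

## 1 INTRODUCTION

A video shows someone nudging a table, and a cup falls. Would the cup have fallen without the nudge? Anonymous (2027), called the *source paper* below, answers such questions from other videos of the same environment. Its Theorem 5 shows that its estimator is asymptotically normal and efficient at a fixed bandwidth.

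Efficiency is the laborious part of this theorem. Normality concerns only the true law, whereas efficiency concerns how the target moves when that law is perturbed. The target contains a conditional expectation, which moves too.

Earlier arguments handle this in three ways. *Direct calculation* differentiates each ingredient of the target along convenient paths, as in the source paper. *Expansion arguments* start from a von Mises expansion and need regularity conditions under which its remainder has derivative zero (Kennedy, 2024). *Extension arguments* differentiate along a dense class of paths and reach the others through a Hellinger Lipschitz condition (Luedtke & Chung, 2024; Chen et al., 2026).

We use Carathéodory's description of a derivative instead: write an increment as a slope times a displacement, and check that the slope is continuous (Kuhn, 1991). Here the slope is the estimator's own score, with the regression of the perturbed law and the weight of the *true* law. The regression then only has to be continuous, and no perturbed weight ever appears.

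This paper contributes the following:

- A derivation of the efficient influence function from one identity and one inequality, valid along all regular paths at once.
- A single identification argument, from which both identification formulas of the source paper follow.
- A complete proof of its Theorem 5 that uses none of its lemmas. Beyond elementary probability and integration, the only input is the central limit theorem for bounded variables.

The bound on the cross-fitting error is standard, and we claim no novelty for it. Sec. A gives detailed credit.

## 2 PRELIMINARIES

An observation $W=(Y,A,\bar{\mathbf A},V)$ has law $P$. It consists of a binary outcome, a target action, the other actions and the initial scene. The potential outcomes are $(Y_b)_{b\in\mathcal A}$, and $Z=g(V)$ is a fixed representation. Fix evidence $(y,a,\bar{\mathbf a},v)$, an action $a'\ne a$ and a nonnegative kernel $K_h$ of fixed bandwidth. Write $Qu=\int u\,dQ$ and $\|u\|=(Pu^2)^{1/2}$, and set

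$$
\rho=\mathbb I\{Y=y,A=a,\bar{\mathbf A}=\bar{\mathbf a}\}K_h(V-v),\qquad J=\mathbb I\{A=a',\bar{\mathbf A}=\bar{\mathbf a}\},\qquad D=P\rho .
$$

Note that $\rho J=0$. The local target is

$$
\psi=\mathbb E[\rho\,Y_{a'}]/D. \tag{1}
$$

The five causal assumptions are those of the source paper.

**Assumption 1** (Consistency). $Y=Y_b$ on the event $\{A=b\}$.

**Assumption 2** (Positivity). Each action has positive conditional probability given $(\bar{\mathbf A},V)$.

**Assumption 3** (No unmeasured confounding). The family $(Y_b)_{b\in\mathcal A}$ is independent of $A$ given $(\bar{\mathbf A},V)$.

**Assumption 4** (Independent potential outcomes). Potential outcomes of two distinct actions are independent given $(\bar{\mathbf A},V)$.

**Assumption 5** (Sufficient representation). Each triple $(Y_b,A,\bar{\mathbf A})$ is independent of $V$ given $Z$.

**Nuisance functions.** For any law $Q$ of $W$, let $\mu_Q(Z)$ be any $[0,1]$-valued version of $\mathbb E_Q[Y\mid J=1,Z]$. Its defining property is

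$$
\mathbb E_Q[J(Y-\mu_Q)\mid Z]=0. \tag{2}
$$

Put $\mu=\mu_P$. The weight is the function $f=r\eta\pi_a/\pi_{a'}$ of $Z$, taken to be zero where undefined. Its factors are computed under $P$:

$$
\pi_b=\Pr(A=b\mid\bar{\mathbf A}=\bar{\mathbf a},Z),\quad \eta=\Pr(Y=y\mid A=a,\bar{\mathbf A}=\bar{\mathbf a},Z),\quad r=\mathbb E[K_h(V-v)\mid Z].
$$

As in the source paper, we assume throughout that $D>0$ and that $0\le\rho,f\le M$ for a constant $M$.

**Efficient estimation.** The source paper states efficiency in the unrestricted model for $W$, for the functional

$$
\Psi(Q)=Q[\rho\mu_Q]/Q\rho .
$$

A *regular path* through $P$ with score $s\in L_2(P)$ is a family of laws $P_\varepsilon$ whose densities with respect to some measure $\lambda$ satisfy

$$
(\sqrt{p_\varepsilon}-\sqrt p)/\varepsilon\to\tfrac12 s\sqrt p\quad\text{in }L_2(\lambda)\quad\text{as }\varepsilon\to0. \tag{3}
$$

The *efficient influence function* is the element $\phi$ of the closed span of the scores such that $\Psi(P_\varepsilon)$ has derivative $P[\phi s]$ at zero along every regular path. Its variance is the *efficiency bound*. An estimator $\widehat\psi$ is *regular* if $\sqrt n\{\widehat\psi-\Psi(P_{t/\sqrt n})\}$, under sampling from $P_{t/\sqrt n}$, has the same limit law for every regular path and every $t$. It is *efficient* if that law is $\mathcal N(0,P\phi^2)$. See van der Vaart (1998, Ch. 25) for these notions.

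## 3 METHODOLOGY

The proof revolves around one expression. For functions $m$ and $k$ of $Z$, define

$$
S(m,k)=\rho\,(m-\psi)+Jk\,(Y-m),
$$

and put

$$
S=S(\mu,f),\qquad \phi=S/D,\qquad \alpha=\rho-Jf .
$$

This $\phi$ is the influence function in Eq. (6) of the source paper. Sec. 3.1 shows that $S(m,f)$ is centred for every $m$. Sec. 3.2 applies this to a perturbed regression and then treats the estimator.

### 3.1 IDENTIFICATION

**Proposition 1** (Balance). *Under Ass. 1–5, for every bounded function $m$ of $Z$,*

$$
\mathbb E[\alpha\mid Z]=0,\qquad P\,S(m,f)=0. \tag{4}
$$

Sec. B proves this. The choice $m=0$ gives the weighting formula $\psi=P[JfY]/D$. By Eq. (2), the choice $m=\mu$ gives the regression formula $\psi=\Psi(P)$. It also gives $P\phi=0$.

### 3.2 EFFICIENT ESTIMATOR

The next statement replaces the differentiation of the nuisance functions. Write $\|Q-P\|_1$ for the $L_1$ distance between the densities of $Q$ and $P$.

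**Proposition 2** (Secant identity). *Suppose Ass. 1–5 hold at $P$. Let $Q$ be any law of $W$ with $Q\rho>0$, and put $S_Q=S(\mu_Q,f)$. Then $|S_Q|\le M$, and*

$$
\Psi(Q)-\psi=\frac{(Q-P)S_Q}{Q\rho},\qquad P|S_Q-S|\le 2M\,\|Q-P\|_1. \tag{5}
$$

The law $Q$ need not satisfy any causal assumption, including positivity, and need not be absolutely continuous with respect to $P$. As $Q$ approaches $P$, the slope $S_Q/Q\rho$ approaches $\phi$. This gives the derivative.

**Proposition 3** (Efficient influence function). *Under Ass. 1–5, $\phi$ is the efficient influence function of $\Psi$ at $P$.*

Sec. C proves both propositions.

Now split observations $W_1,\dots,W_n$ into folds $I_1,\dots,I_L$, and let $\mathbb P_n$ denote the sample mean. Given fitted functions $\widehat\mu_\ell,\widehat f_\ell$ of $Z$, the estimator of the source paper is

$$
\widehat\psi=\frac1{n\,\mathbb P_n\rho}\sum_{\ell=1}^L\sum_{i\in I_\ell}\big[\rho\widehat\mu_\ell+J\widehat f_\ell\,(Y-\widehat\mu_\ell)\big](W_i), \tag{6}
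$$

with an arbitrary value if $\mathbb P_n\rho=0$. We need two sampling conditions.

(i) The observations are i.i.d., $L$ is fixed, and the split is independent of the data. The fits for fold $\ell$ use only the other folds and independent randomness.

(ii) For each $\ell$, the errors $\|\widehat\mu_\ell-\mu\|$ and $\|\widehat f_\ell-f\|$ are $o_P(1)$, and their product is $o_P(n^{-1/2})$.

**Theorem 4** (Theorem 5 of the source paper). *Under Ass. 1–5 and conditions (i)–(ii),*

$$
\sqrt n(\widehat\psi-\psi)=\sqrt n\,\mathbb P_n\phi+o_P(1)\xrightarrow{\mathcal D}\mathcal N(0,\tau^2), \tag{7}
$$

*where*

$$
\tau^2=P\phi^2=\frac{P[\rho^2(\mu-\psi)^2]+P[Jf^2\mu(1-\mu)]}{D^2}. \tag{8}
$$

*Moreover, $\widehat\psi$ is regular and attains the efficiency bound for $\Psi$ in the unrestricted model.*

Sec. D proves the theorem. Every hypothesis used here is among those of the source paper. Its Sec. G.1 also requires bounded fits, limiting fold proportions and $\tau^2>0$, which we do not need.

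## 4 COMPARISON OF PROOFS

Tab. 1 lists what each part of the theorem requires in the two proofs. The main saving is in the second row. The source paper justifies its differentiations for paths $(1+\varepsilon s)P$ with bounded $s$, and later uses the derivative along any regular path. Eq. (5) holds for arbitrary laws, so no passage from one class of paths to the other is needed.

Table 1: Ingredients of the two proofs.

| Part | Source paper | This paper |
|---|---|---|
| Identification | Regression formula, then weighting formula | One balance statement |
| Influence function | Derivatives of the denominator, numerator, regression and residual equation; quotient rule; density of bounded scores | The identity and inequality in Eq. (5) |
| Fitting error | Separate bias and empirical process steps, using bounded fits | One conditional first moment |
| Regularity | Contiguity and Le Cam's third lemma | Contiguity and the bounded central limit theorem |

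## 5 CONCLUSION

With the weight held at its true value, the score is centred whatever regression is inserted. Inserting the fitted regression explains the normality of the estimator. Inserting the regression of a nearby law gives an exact secant formula, and with it efficiency.

## 6 LIMITATIONS AND FUTURE WORK

The scope is that of the original theorem. The bandwidth and representation are fixed, and efficiency refers to the unrestricted model rather than to a model that imposes Ass. 5. Prop. 2 relies on the boundedness of $Y$ and $f$, so unbounded outcomes would need a different continuity estimate.

## A RELATED WORK

**Attribution and debiased estimation.** The target, estimator, influence function and theorem belong to the source paper. Sec. B condenses its conditional independence calculations. Tian & Wu (2025) earlier treated probabilities of necessity and sufficiency without localization.

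The augmented score goes back to Robins et al. (1994), and its product error is the mixed bias property studied by Rotnitzky et al. (2021). The cross-fitting analysis follows Chernozhukov et al. (2018). The three terms in Eq. (11) below are those in the finite-sample bound of Chernozhukov et al. (2023), which also allows unbounded fits. Aradillas Fernández et al. (2026) treat learned representations and take the efficient influence function from earlier work.

**Pathwise differentiability.** The equality in Eq. (5) is a rearrangement of the familiar doubly robust von Mises expansion (Kennedy, 2024). Our simplification is to keep the remainder inside $Q-P$ and to control the resulting slope by testing Eq. (2) against a sign.

Chen et al. (2026) derive differentiability from Neyman orthogonality for general scores, adapting an argument of Luedtke & Chung (2024). They assume differentiable nuisances along a dense class of paths and a Lipschitz bound between all pairs of laws near $P$. Prop. 2 requires neither.

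Graham & Rotnitzky (2026) obtain differentiability along all regular paths for functionals of inverse problems, when one solution is uniformly bounded and is unique at the truth. That conclusion is close to Prop. 3. We have not compared our argument with their supplementary proof, and we claim no priority for the conclusion.

## B PROOF OF PROP. 1

Let $e=\Pr(\bar{\mathbf A}=\bar{\mathbf a}\mid Z)$ and $F=\{Y=y,A=a,\bar{\mathbf A}=\bar{\mathbf a}\}$. By Ass. 1, we may replace $Y$ by $Y_a$ in $F$. Ass. 5 then gives $\Pr(F\mid V)=\Pr(F\mid Z)=e\pi_a\eta$. By Ass. 2, $\pi_{a'}>0$ almost surely where $e>0$, since it is a conditional average of positive probabilities. Hence

$$
\mathbb E[\rho\mid Z]=\mathbb E[K_h(V-v)\Pr(F\mid V)\mid Z]=re\pi_a\eta=fe\pi_{a'}=\mathbb E[Jf\mid Z].
$$

This is the first claim.

Applying Ass. 3, 4 and 5 in that order gives

$$
\mathbb E[Y_{a'}\mid Y_a,A,\bar{\mathbf A},V]=\mathbb E[Y_{a'}\mid Y_a,\bar{\mathbf A},V]=\mathbb E[Y_{a'}\mid\bar{\mathbf A},V]=\mathbb E[Y_{a'}\mid\bar{\mathbf A},Z].
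$$

On $\{\bar{\mathbf A}=\bar{\mathbf a}\}$, the last expression is a bounded function $m^*(Z)$. The variable $\alpha$ vanishes off this event and is a function of $(Y_a,A,\bar{\mathbf A},V)$. Therefore $\mathbb E[\alpha Y_{a'}]=P[\alpha m^*]=0$. Since $JY_{a'}=JY$, Eq. (1) turns this into $D\psi=P[JfY]$. Thus

$$
P\,S(m,f)=P[\alpha m]+P[JfY]-D\psi=0.\qquad\square
$$

## C PROOF OF PROPS. 2 AND 3

### C.1 Proof of Prop. 2

The bound $|S_Q|\le M$ holds because $\rho J=0$ and $Y,\mu_Q,\psi\in[0,1]$. Eq. (2) gives $QS_Q=(Q\rho)\{\Psi(Q)-\psi\}$, and Eq. (4) gives $PS_Q=0$. Subtracting proves the identity.

For the inequality, put $\Delta=\mu_Q-\mu$, so that $S_Q-S=\alpha\Delta$. Let

$$
u=Jf\operatorname{sgn}(\Delta)\,(\mu_Q-Y).
$$

Eq. (2) under $Q$ gives $Qu=0$, and under $P$ it gives $Pu=P[Jf|\Delta|]$. Using $\mathbb E[\rho\mid Z]=\mathbb E[Jf\mid Z]$ and $|u|\le M$, we obtain

$$
P|\alpha\Delta|\le P[(\rho+Jf)|\Delta|]=2P[Jf|\Delta|]=2(P-Q)u\le2M\|Q-P\|_1.\qquad\square
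$$

### C.2 Proof of Prop. 3

Multiply Eq. (3) by $\sqrt{p_\varepsilon}+\sqrt p$, which tends to $2\sqrt p$ in $L_2(\lambda)$. By Cauchy–Schwarz,

$$
(p_\varepsilon-p)/\varepsilon\to sp\quad\text{in }L_1(\lambda). \tag{9}
$$

In particular, $\|P_\varepsilon-P\|_1\to0$ and $P_\varepsilon\rho\to D$. By Prop. 2, the functions $S_{P_\varepsilon}$ are uniformly bounded and tend to $S$ in $P$-probability. Eqs. (5) and (9), followed by dominated convergence, give

$$
\frac{\Psi(P_\varepsilon)-\psi}{\varepsilon}=\frac{P[sS_{P_\varepsilon}]+o(1)}{D+o(1)}\to P[\phi s]. \tag{10}
$$

Finally, $\phi$ is bounded and centred, so $(1+\varepsilon\phi)P$ is a law for small $\varepsilon$. Since $\sqrt{1+\varepsilon\phi}=1+\varepsilon\phi/2+O(\varepsilon^2)$ uniformly, these laws form a regular path with score $\phi$. Thus $\phi$ is itself a score, and it is the efficient influence function. $\square$

## D PROOF OF THM. 4

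We use the following case of the Lindeberg theorem (van der Vaart, 1998, Prop. 2.27). For each $n$, let $X_{n1},\dots,X_{nn}$ be i.i.d., centred and bounded by a constant independent of $n$. If their variance tends to $\tau^2$, then $n^{-1/2}\sum_iX_{ni}$ converges in law to $\mathcal N(0,\tau^2)$.

**Step 1 (linearity and normality).** Fix a fold, and put $\delta=\widehat\mu_\ell-\mu$ and $\gamma=\widehat f_\ell-f$. Expanding the score gives

$$
S(\widehat\mu_\ell,\widehat f_\ell)-S=\alpha\delta+J(Y-\mu)\gamma-J\delta\gamma .
$$

Let $R_\ell$ be the sum of this function over the fold, divided by $\sqrt n$. Condition on the information $\mathcal T_\ell$ consisting of the split, the other folds and the fitting randomness. Then $\delta$ and $\gamma$ are fixed, and the fold consists of at most $n$ independent draws from $P$.

The first two terms are centred, by Eqs. (4) and (2), so we bound their sums by their standard deviations. We bound the third by Cauchy–Schwarz. This gives

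$$
\mathbb E\big[|R_\ell|\,\big|\,\mathcal T_\ell\big]\le M\|\delta\|+\|\gamma\|+\sqrt n\,\|\delta\|\,\|\gamma\|=:B_\ell, \tag{11}
$$

where $B_\ell=\infty$ if either norm is infinite. By condition (ii), $B_\ell=o_P(1)$. Hence $\mathbb E\min(1,|R_\ell|)\le\mathbb E\min(1,B_\ell)\to0$, so $R_\ell=o_P(1)$.

When $\mathbb P_n\rho>0$, Eq. (6) reads

$$
\sqrt n(\widehat\psi-\psi)=\frac{\sqrt n\,\mathbb P_nS+\sum_\ell R_\ell}{\mathbb P_n\rho}.
$$

Here $\mathbb P_n\rho\to D>0$ in probability, and $S=D\phi$ is bounded and centred. The central limit theorem proves Eq. (7). Eq. (8) follows from $\rho J=0$ and $\mathbb E[J(Y-\mu)^2\mid Z]=\mathbb E[J\mid Z]\,\mu(1-\mu)$.

**Step 2 (regularity and efficiency).** Take a regular path with score $s$, fix $t$, and put $Q_n=P_{t/\sqrt n}$. Let $\xi_n$ be the $o_P(1)$ term in Eq. (7). Then

$$
\sqrt n\{\widehat\psi-\Psi(Q_n)\}=\sqrt n(\mathbb P_n-Q_n)\phi+\big[\sqrt n\,Q_n\phi-\sqrt n\{\Psi(Q_n)-\psi\}\big]+\xi_n .
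$$

Under sampling from $Q_n$, the first term converges in law to $\mathcal N(0,\tau^2)$, because $\phi$ is bounded and $\|Q_n-P\|_1\to0$. By Eqs. (9) and (10), both terms in the bracket tend to $tP[\phi s]$, so the bracket vanishes in the limit.

The last term still tends to zero in probability under $Q_n$, by contiguity. Precisely, apply Lemma 5 below to $\min(1,|\xi_n|)$ averaged over the split and the fitting randomness.

Thus $\widehat\psi$ is regular with limit $\mathcal N(0,\tau^2)$. By Prop. 3, $\tau^2$ is the efficiency bound. $\square$

## E BACKGROUND ON CONTIGUITY

The following classical fact is due to Le Cam, and the source paper uses it without proof. It is also a case of the criterion of Oosterhoff & van Zwet (1975). We include a truncation proof in the spirit of that criterion, so that the argument does not rest on a likelihood expansion.

**Lemma 5** (Contiguity). *Let $Q_n=P_{t/\sqrt n}$ along a regular path, and let $u_n$ be $[0,1]$-valued functions of $n$ observations. If $P^{\otimes n}u_n\to0$, then $Q_n^{\otimes n}u_n\to0$.*

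*Proof.* Let $q_n$ be the density of $Q_n$, and put $d_n=\sqrt n(\sqrt{q_n}-\sqrt p)$. By Eq. (3), $4d_n^2\to t^2s^2p$ in $L_1(\lambda)$. In particular, $\int d_n^2\,d\lambda\le C$ for some constant $C$.

On $G_n=\{q_n>4p\}$ we have $nq_n\le4d_n^2$. Hence $P(G_n)\le Q_n(G_n)\le4C/n$, and then

$$
nQ_n(G_n)\le t^2P[s^2\mathbb I_{G_n}]+o(1)\to0 .
$$

Off $G_n$ we have $q_n=\Lambda_np$, where $\Lambda_n=\min(q_n/p,4)$, taken to be zero where $p=0$. Since $P\Lambda_n\le1$ and $\sqrt{\Lambda_n}+1\le3$,

$$
P\Lambda_n^2\le1+P(\Lambda_n-1)^2\le1+9P(\sqrt{\Lambda_n}-1)^2\le1+9C/n .
$$

Split according to whether some observation lies in $G_n$, and apply Cauchy–Schwarz when none does:

$$
Q_n^{\otimes n}u_n\le nQ_n(G_n)+\big\{(1+9C/n)^n\,P^{\otimes n}u_n\big\}^{1/2}\to0.\qquad\square
$$
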